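# Minimax Training Time of Pipelined Model Relaying with Stateless Energy-Harvesting Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** PipeCycle, proposed by Jeong and Pappas for energy-harvesting federated learning, keeps up to $G$ groups training at once. Each group starts from the model of one earlier group, taken from a first-in-first-out (FIFO) queue. We determine how far such a pipeline can be improved by changing the local optimizer, the queue rule and the final aggregation. We assume a smooth nonconvex loss shared by all clients, gradient variance at most $\sigma^2$, clients without memory between sessions, and group formation that does not depend on gradients. We find the minimax time to reach a small gradient norm $\varepsilon$, up to universal constants and an initial charging time, in every dimension $d$ above a squared logarithm of the parameters. The upper bound assumes unbounded batteries and a pipeline that holds at most half of the clients. At a fixed group size $n$, concurrency gives at most a constant speedup under any gradient-independent queue rule, including FIFO. If the server selects parents by inspecting the uploads, the optimal speedup with ample energy and $B$ local steps per session has order
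$$\min\Big\{G,\ 1+\frac{\sigma^2\ln(1+G)}{\varepsilon^2\,nBd}\Big\}.$$

## I. Introduction

In energy-harvesting federated learning (EHFL), local training takes many time slots and drains a battery that refills at random. Jeong and Pappas [1] respond with a pipeline in which several groups train while other clients recharge. Their algorithm, PipeCycle, never averages models across groups. Each new group inherits one stored model, so training proceeds along several ancestry chains.

The convergence bound in [1] has a transient term inversely proportional to the number of aggregation events, which can grow linearly with the number $G$ of concurrent groups. However, a model inherits gradients only from its own chain. An upper bound cannot tell us whether the other chains are useful, or whether a better queue rule would make them so. For example, the server could identify the best upload and hand it to every new group.

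We answer this question for a common smooth loss, stateless clients and gradient-independent group formation. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $b=1+\sigma^2/\varepsilon^2$. There are $N$ clients with charging probability $\delta$, and a group of at most $n$ clients takes $B$ local steps. Under the dimension, battery and occupancy conditions of Section V, the optimal number of slots has order
$$\frac{L\Delta}{\varepsilon^2}\left[\min\{b,B\}+\frac{b}{\min\{nG,N\delta\}}+\min\Big\{\frac bn,\ \frac{Bd}{\ln(1+\min\{G,N\delta\})}\Big\}\right],$$
apart from an initial charging time $O(B/\delta)$.

The first two terms account for session latency and gradient throughput. The third is the price of relaying. To make one accurate gradient step, a chain can collect order $b$ gradients itself. Alternatively, the server can pool the gradients of all groups and steer the chain through its choice of parents. Steering takes order $d$ bits, and a choice among $G$ uploads conveys order $\ln(1+G)$ bits. We prove that no relay algorithm beats the better of these two strategies by more than a constant. FIFO can use only the first.

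## II. Background and Related Work

### A. Cyclic Participation and Distributed Lower Bounds

Convergence guarantees for cyclic and periodic participation [2], [3] concern one global model updated by all groups. Lower bounds for parallel stochastic optimization [4]–[6] fix the communication pattern in advance and let the dimension grow polynomially with the other parameters. Here the pattern depends on the gradients, and its value depends on the dimension.

The closest result is due to Tyurin [7]. It shows that a slow downlink forces a choice between local computation and a cost proportional to $d$ per step, as in our third term. That bound concerns zero-respecting algorithms with random sparsification. It loses polylogarithmic factors and requires $d=\widetilde\Omega(L\Delta/\varepsilon^2)$. Our communication model is different. Within it, we allow all randomized algorithms, adaptive parent selection and arbitrarily encoded downlink bits. We lose no logarithmic factor and need only polylogarithmic dimension.

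### B. Selection and Hard Functions

Selecting among trained models is the basis of population-based training [8]. Our steering step is a $(1,\lambda)$ evolution strategy [9], and counting possible selection histories follows the branching-factor argument of Teytaud and Gelly [10]. In our setting each history also carries stochastic gradients, and the cost of selection must be paid again at every step.

Our hard function uses the gated-chain idea of [11], [12]. Related stagewise estimation arguments appear in [13], [14], and [14] uses a workspace with a fresh hidden direction at each stage. Hidden-path lower bounds in low dimension go back to [15], [16]. The chains of [11], [12] need a new coordinate for every stage. We arrange the stages in a binary tree so that coordinates can be reused.

## III. System Model

The clients minimize $f:\mathbb R^d\to\mathbb R$, starting from $\mathbf x_0=0$, over slots $1,\dots,S$. The energy model is that of [1]. Batteries start empty, and each independently gains one unit per slot with probability $\delta\in(0,1]$.

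A *session* is run by at most $n$ clients over $p=B+1$ consecutive slots. Each member evaluates one stochastic gradient in each of the first $B$ slots. The last slot is used for intra-group aggregation and upload. A member must hold $p$ energy units at the start and spends all $p$. A client joins at most one session at a time, and at most $G$ sessions are active in any slot. Only sessions that finish by slot $S$ count.

A *relay algorithm* obeys the following rules. All its maps are measurable and may also depend on a shared random seed and the energy arrivals.

1. **Timetable.** The start slots and members of the sessions are determined by the seed and the energy arrivals.
2. **One parent.** The server gives each new session one unmodified *state*, either the initial state or the upload of a finished session. It also sends a *tag* in $\{0,1\}^k$. Both choices may depend on all finished uploads. A state may be reused.
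3. **Stateless clients.** A member chooses each query point from the inherited state, the tag and its own earlier answers in that session. The upload is any function of the inherited state, the tag and all members' answers. Its size is unrestricted.
4. **Output.** The final point $\hat{\mathbf x}$ is any function of all uploads.

Pure relaying is the case $k=0$. We include tags to compare selection with explicit downlink information.

An algorithm is *oblivious* if $k=0$ and its parents are determined by the seed and the energy arrivals. PipeCycle is oblivious, because longest-idle-first formation, the FIFO queue and the fallback to the server's stored model never inspect gradients.

For a target accuracy $\varepsilon>0$, put
$$A=\frac{L\Delta}{\varepsilon^2},\quad b=1+\frac{\sigma^2}{\varepsilon^2},\quad w=\min\{nG,N\delta\},\quad g=\min\{G,N\delta\},\quad \kappa=k+\ln(1+g).$$
The letters $c,C$ denote positive universal constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

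## IV. Battery-aware EHFL with Selective Relaying

We use one of three plans. Each consists of a fixed number of *rounds* of $p$ slots, and all sessions in a round start together.

### A. Group Formation

Let $P$ be the sum of the group sizes over the whole plan. The system first idles for
$$S_0=\lceil16p(1+P/N)/\delta\rceil$$
slots. A client is *charged* if it then holds at least $\delta S_0/2$ units. If at least $N/2$ clients are charged, they fill the groups in round-robin order. Otherwise the algorithm returns $\mathbf x_0$.

### B. Single-Chain Training

Plans 1 and 2 run stochastic gradient descent (SGD) along one chain. With batch size $z$, they take $I=\lceil128A(1+b/z)\rceil$ steps of size $\min\{1,z/(8b)\}/L$. The model is frozen at a uniformly chosen index in $\{0,\dots,I-1\}$, and the last upload is returned.

**Plan 1** uses $z=1$, with one client making $B$ steps per session.

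**Plan 2** uses groups of size $n'=\min\{n,\lceil b/B\rceil\}$. Each session makes one step with $z=n'B$.

### C. Training by Selection

**Plan 3** requires $g\ge2$. Let $\mu$ be the expected maximum of $\lfloor g\rfloor2^k$ independent standard normal variables, and set
$$I=\lceil64A\rceil,\qquad \gamma=\frac{\varepsilon}{8L},\qquad J=\lceil d/\mu^2\rceil .$$
Each of its $I$ iterations starts from a stored model $\mathbf x$ and has two phases.

*Measurement.* The server hands $\mathbf x$ to groups containing $\lceil64b/B\rceil$ members in total, using up to $nG$ members per round. Each group uploads $\mathbf x$ minus its mean stochastic gradient at $\mathbf x$. The server recovers the overall mean $\hat{\mathbf g}$ and sets $\mathbf e=-\hat{\mathbf g}/\|\hat{\mathbf g}\|$. If $\hat{\mathbf g}=0$, any unit vector is used.

*Steering.* In each of $J$ rounds, $\lfloor g\rfloor$ single-client sessions inherit the current model $\mathbf y$, initially $\mathbf x$. The seed supplies a fresh $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I_d)$ for each pair of a session and a tag. A session uploads
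$$\mathbf y+\frac{\gamma}{J\mu}\boldsymbol\zeta$$
for the tag it receives. The server finds the pair maximizing $\langle\mathbf e,\boldsymbol\zeta\rangle$, sends that tag, and takes that session's upload as the next current model. For $k=0$, it simply keeps the upload lying furthest in direction $\mathbf e$.

The output is the starting model of a uniformly chosen iteration.

## V. Convergence Analysis

**Assumption 1** (Common smooth loss). Every client has the same loss $f$. Its gradient is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (Stochastic gradients). Each query uses fresh independent randomness. The answer at $\mathbf x$ has mean $\nabla f(\mathbf x)$ and mean squared error at most $\sigma^2$.

A lower bound for identical losses also applies to every heterogeneous class that contains them. Define
$$\tau=\min\{b,B\}+\frac bw+\min\Big\{\frac bn,\frac{Bd}{\kappa}\Big\},\qquad \tau_0=\min\{b,B\}+\frac bw+\frac bn .$$

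**Theorem 1** (Lower bound). *There are universal constants $c,C$ with the following property. Suppose that*
$$A\ge C,\qquad d\ge C\ln^2(NAb/\delta).\tag{1}$$
*For every relay algorithm with $S\le cA\tau$, there is an $f$ satisfying Assumption 1 such that, with answers $\nabla f(\mathbf x)+\mathcal N(0,\sigma^2\mathbf I_d/d)$,*
$$\Pr\big[\|\nabla f(\hat{\mathbf x})\|\ge4\varepsilon\big]\ge\tfrac12 .$$
*This remains true if the algorithm outputs up to $2NS$ points and is judged by the best one. For oblivious algorithms, $\tau$ can be replaced by $\tau_0$.*

*Proof.* See Appendix B-B.

The list version covers the whole sequence of virtual global models analyzed in [1], since these are computed from the uploads. Thus PipeCycle needs $\Omega(L\Delta\sigma^2/(n\varepsilon^4))$ slots under (1), whatever $G$ and the learning rates are.

**Theorem 2** (Matching upper bound). *Let $A\ge1$ and $nG\le N/2$, and let the batteries be unbounded. Under Assumptions 1 and 2, one of the plans in Section IV achieves $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$ within*
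$$C(A\tau+B/\delta)$$
*slots. Each state is a single vector in $\mathbb R^d$, and the output is a stored state. One of the oblivious Plans 1 and 2 achieves the same guarantee with $\tau_0$ in place of $\tau$.*

*Proof.* See Appendix B-C.

The charging time $B/\delta$ is absorbed whenever $Ab\ge NB$. Since $\tau_0\asymp\min\{b,B\}+b/(N\delta)+b/n$, the oblivious rate does not depend on $G$. A tag of $d$ bits removes the price of relaying, because the last term of $\tau$ is then at most the first.

Let $S^\star(G)$ be the least horizon at which some relay algorithm guarantees $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$ under Assumptions 1 and 2.

**Corollary 1** (Speedup from concurrency). *Assume the hypotheses of both theorems, together with $k=0$, $N\delta\ge nG$ and $Ab\ge NB$. At a fixed group size $n$,*
$$\frac{S^\star(1)}{S^\star(G)}\asymp\min\Big\{G,\ 1+\frac{b\ln(1+G)}{nBd}\Big\}.$$

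*Proof.* See Appendix B-D.

Selection therefore starts to help when $b$ exceeds order $nBd/\ln(1+G)$. It gives linear speedup when $b$ is $G$ times larger than this threshold.

**Remark** (Optimal $G$). Consider the rule $n=\lfloor N/(2.5G)\rfloor\ge1$ used in [1]. Under the hypotheses of both theorems and $b\ge NB$,
$$S^\star(G)\asymp\frac{Ab}{N\delta}\Big(1+\min\Big\{\delta G,\frac{N\delta Bd}{b\kappa}\Big\}\Big).$$
For oblivious algorithms the factor in parentheses is $1+\delta G$. Hence $G=1$ is optimal up to a constant in this regime, and an oblivious pipeline can remain order-optimal exactly when $G=O(1/\delta)$.

*Proof.* See Appendix B-D.

## VI. Conclusions

Under the conditions of Section V, we determined the worst-case training time of single-parent pipelines in terms of energy, group size, session length, concurrency and dimension. Additional groups give no order improvement under FIFO. With an optimal queue rule, the choice among $G$ concurrent uploads is worth order $\ln(1+G)$ downlink bits per round.

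These bounds are worst-case statements and do not predict test accuracy on a particular dataset. The lower bound does not cover clients that carry information between sessions, or timetables that depend on gradients. Matching upper bounds for heterogeneous losses or small batteries are left open.

## References

[1] E. Jeong and N. Pappas, "Computation-aware energy-harvesting federated learning with pipelined cyclic scheduling," arXiv:2511.11949.

[2] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

[3] M. Crawshaw and M. Liu, "Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis," *NeurIPS*, 2024.

[4] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

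[5] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

[6] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

[7] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[8] M. Jaderberg et al., "Population based training of neural networks," arXiv:1711.09846.

[9] H.-G. Beyer, *The Theory of Evolution Strategies*. Springer, 2001.

[10] O. Teytaud and S. Gelly, "General lower bounds for evolutionary algorithms," *PPSN*, 2006.

[11] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

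[13] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[14] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652.

[15] S. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[16] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," *COLT*, 2020.

[17] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

## Appendix A. Preliminaries

Fix a smooth nondecreasing function $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\alpha<\beta$, define the ramp
$$\rho_{\alpha,\beta}(s)=\int_{-\infty}^s\eta(t-\alpha+1)\,\eta(\beta+1-t)\,dt .$$
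It vanishes for $s\le\alpha-1$ and takes values in $[0,\beta-\alpha+2]$. Its slope lies in $[0,1]$ and equals $1$ on $[\alpha,\beta]$, and $|\rho_{\alpha,\beta}''|\le C$. Put
$$R_h=(3/2)^h,\quad \chi_h(s)=\eta\Big(\frac{s-1}{R_h}\Big),\quad \psi_h=\rho_{1,1+R_h},\quad \phi=\rho_{-12,2},\quad \omega(\mathbf v)=\sqrt{1+\|\mathbf v\|^2}.$$

Take a complete binary tree with $T=2^H$ leaves, where $1\le H\le d/2$. Number its nodes $1,\dots,2T-1$ in order: left subtree, node, right subtree. The leaves are the odd nodes and have height $0$. Write $h(a)$ for the height of node $a$.

Split $\mathbf x\in\mathbb R^d$ into blocks $\mathbf x^0,\dots,\mathbf x^H$. Blocks $1,\dots,H$ have dimension $q=\lfloor d/(2H)\rfloor$. Block $0$ has the remaining coordinates, at least $d/2$ of them. Node $a$ receives a *key* $\mathbf u_a$, an independent uniform sign vector in block $h(a)$ scaled to unit length. Its score is
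$$s_a(\mathbf x)=4\langle\mathbf u_a,\mathbf x^{h(a)}\rangle-2\omega(\mathbf x^{h(a)}).$$
A point *hits* $a$ if $s_a(\mathbf x)\ge0$. This forces $\langle\mathbf u_a,\mathbf x^{h(a)}\rangle>\|\mathbf x^{h(a)}\|/2$. By Hoeffding's inequality, a point independent of $\mathbf u_a$ satisfies
$$\Pr[\mathbf x\text{ hits }a]\le e^{-q/8},\qquad\text{and}\qquad \Pr[\mathbf x\text{ hits }a]\le e^{-d/16}\ \text{ if $a$ is a leaf}.\tag{2}$$

Let $M_0=32$ and $M_h=2M_{h-1}+R_h+2$, so that $M_h\le37\cdot2^h$. For $\lambda\in[0,16]$ and a leaf $a$, set
$$V_a(\mathbf x,\lambda)=\phi(s_a)+\lambda\chi_0(s_a).$$
For a node $a$ of height $h\ge1$, with left and right children $a_-$ and $a_+$, set
$$V_a(\mathbf x,\lambda)=\big(1-\chi_h(s_a)\big)V_{a_-}\big(\mathbf x,\phi(s_a)\big)+\chi_h(s_a)\big(M_{h-1}+V_{a_+}(\mathbf x,\lambda)\big)+\psi_h(s_a).\tag{3}$$
The hard function is
$$F(\mathbf x)=\sum_{h=0}^H\omega(\mathbf x^h)-V_{\rm root}(\mathbf x,0).$$

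Informally, finishing the left subtree of $a$ switches on $\phi(s_a)$, which pulls block $h$ along $\mathbf u_a$. That movement replaces the left subtree by the right one. The constant $M_{h-1}$ preserves the decrease already obtained, so the lower blocks can be used again.

By induction, $0\le V_a\le M_{h(a)}$, and $V_a$ depends only on blocks $0,\dots,h(a)$. It is affine in $\lambda$. Its slope $\partial_\lambda V_a\in[0,1]$ is the product of the factors $\chi$ along the rightmost path from $a$ to a leaf, both ends included.

## Appendix B. Convergence Analyses

### A. Lemmas

**Lemma 1** (Gap and smoothness). *For all keys, $F(0)-\inf F\le37T$, and $F$ is $\ell$-smooth for a universal constant $\ell$.*

*Proof.* The gap bound follows from $\omega\ge\omega(0)$ and $0\le V_{\rm root}\le M_H$.

We have $\|\nabla s_a\|\le6$, $\|\nabla^2s_a\|\le2/\omega$ and $s_a\le2\omega$. Also $|\chi_h'|\le C/R_h$ and $|\chi_h''|\le C/R_h^2$, so $|\chi_h'(s)|\le C\max\{s,0\}/R_h^2$. Hence
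$$\|\nabla(\chi_h\circ s_a)\|\le C/R_h,\qquad\|\nabla^2(\chi_h\circ s_a)\|\le C/R_h^2.\tag{4}$$
The gradients and Hessians of $\phi\circ s_a$ and $\psi_h\circ s_a$ are bounded by $C$.

Let $D_h$ be the supremum of $\|\nabla_{\mathbf x}V_a\|$ at height $h$. Differentiating (3) gives $D_h\le D_{h-1}+C+CM_h/R_h$, so $D_h\le C(4/3)^h$. Consequently,
$$D_h/R_h+M_h/R_h^2\le C(8/9)^h.\tag{5}$$

Let dots denote derivatives along a line in $(\mathbf x,\lambda)$ with direction $(\boldsymbol\xi,\dot\lambda)$. We prove by induction on $h=h(a)$ that
$$|\ddot V_a|\le\ell_h\|\boldsymbol\xi^{\le h}\|^2+m_h\dot\lambda^2,\qquad m_h=\sum_{j=0}^hR_j^{-1}\le3,\tag{6}$$
with $\ell_h$ bounded uniformly in $h$. For a leaf, this follows from $2|\dot\lambda\dot\chi_0|\le\dot\lambda^2+\dot\chi_0^2$.

For an internal node, write $Y=V_{a_-}(\mathbf x,\phi(s_a))$ and $Z=M_{h-1}+V_{a_+}(\mathbf x,\lambda)$. Then
$$\ddot V_a=(1-\chi_h)\ddot Y+\chi_h\ddot Z+2\dot\chi_h(\dot Z-\dot Y)+\ddot\chi_h(Z-Y)+\ddot\psi_h .$$
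The induction hypothesis and the chain rule give
$$|\ddot Y|\le\ell_{h-1}\|\boldsymbol\xi^{<h}\|^2+3\dot\phi^2+|\ddot\phi|,\qquad|\ddot Z|\le\ell_{h-1}\|\boldsymbol\xi^{<h}\|^2+m_{h-1}\dot\lambda^2 .$$
These two terms enter as a convex combination. Using (4) for the others,
$$|\ddot V_a|\le\ell_{h-1}\|\boldsymbol\xi^{<h}\|^2+m_{h-1}\dot\lambda^2+C\Big(1+\frac{M_h}{R_h^2}\Big)\|\boldsymbol\xi^h\|^2+\frac{C\|\boldsymbol\xi^h\|}{R_h}\big(D_{h-1}\|\boldsymbol\xi^{<h}\|+|\dot\lambda|\big).$$
Apply (5) and $C\|\boldsymbol\xi^h\||\dot\lambda|\le\dot\lambda^2+C^2\|\boldsymbol\xi^h\|^2$. This gives (6) with $\ell_h=\max\{\ell_{h-1},C\}+C(8/9)^h$, which is bounded. Finally, $\sum_h\omega(\mathbf x^h)$ is $1$-smooth. ∎

**Lemma 2** (No early stationary point). *If $\mathbf x$ does not hit the last leaf $2T-1$, then $\|\nabla F(\mathbf x)\|\ge1/2$.*

*Proof.* Walk down from the root. At an internal node $a$, go left if $s_a\le1$, go right if $s_a\ge1+R_{h(a)}$, and stop otherwise.

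Let $a$ be a node on this walk, of height $h$. All factors $\chi$ above it equal $0$ or $1$. With the higher blocks fixed, $V_{\rm root}$ is therefore a constant plus $V_a(\mathbf x,\lambda)$ for a fixed $\lambda$. Thus
$$\nabla_{\mathbf x^h}F=\nabla\omega(\mathbf x^h)-\theta_a\nabla_{\mathbf x^h}s_a .$$
For a leaf, $\theta_a=\phi'+\lambda\chi_0'$. For an internal node,
$$\theta_a=\chi_h'\,(M_{h-1}+V_{a_+}-V_{a_-})+(1-\chi_h)\,\phi'\,\partial_\lambda V_{a_-}+\psi_h' .$$
Every summand is nonnegative. Choose $a$ as follows.

- If the walk stops at an internal node, take that node. Then $\theta_a\ge\psi_h'=1$.
- If it reaches a leaf of score at most $2$, take that leaf. Then $\theta_a\ge\phi'(s_a)$.
- If it reaches a leaf of score above $2$, that leaf is not the last one. Take the last node where the walk turned left. There $s_a\le1$ and $\partial_\lambda V_{a_-}=1$, so again $\theta_a\ge\phi'(s_a)$.

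In every case, either $\theta_a\ge1$ or $s_a\le-12$. If $\theta_a\ge1$, the derivative of $F$ along $\mathbf u_a$ is at most $1-2\theta_a\le-1$.

If $s_a\le-12$, put $\mathbf v=\mathbf x^h$. Since $s_a\ge-6\omega(\mathbf v)$, we have $\omega(\mathbf v)\ge2$. Moreover, $\langle\mathbf v,\nabla_{\mathbf v}s_a\rangle=s_a+2/\omega(\mathbf v)<0$. The derivative of $F$ along $\mathbf v/\|\mathbf v\|$ is therefore at least $\|\mathbf v\|/\omega(\mathbf v)\ge\sqrt3/2$. ∎

**Lemma 3** (Keys appear in order). *For each leaf $a$, there are smooth functions $F_a^0$ and $W_a$, involving only keys numbered below $a$, with the following properties.*

1. *Near any point that hits no node $\ge a$, $F$ equals $F_a:=F_a^0-W_a\phi(s_a)$.*
2. *If $a>1$, then $W_a$ vanishes near any point that does not hit $a-1$.*
3. *$\|\nabla(W_a\phi(s_a))\|\le C_0$ everywhere, for a universal constant $C_0$.*

*Proof.* Let $W_a$ be the product of $\chi_{h(a')}(s_{a'})$ over the ancestors $a'<a$ of $a$.

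The set of points that hit no node $\ge a$ is open. On it, $V_a=\phi(s_a)$, independently of $\lambda$. Move from $a$ up to the root. At an ancestor $a'>a$, both $\chi$ and $\psi$ vanish, so (3) passes up the value of the left child unchanged. At an ancestor $a'<a$, it multiplies the value of the right child by $\chi_{h(a')}(s_{a'})$ and adds a term involving only keys $\le a'$. In both cases the result remains independent of $\lambda$. This defines $F_a^0$ and proves the first claim.

The second claim holds because the predecessor of a leaf is one of its ancestors. The third follows from (4), $\sum_hR_h^{-1}\le3$ and $0\le\phi\le16$. ∎

**Lemma 4** (Few answers do not locate a leaf). *Fix a leaf $a$ and all other keys. Suppose a point is computed from at most $m$ adaptive queries to $\nabla F_a$, each with independent noise $\mathcal N(0,\nu^2\mathbf I_d)$. If $m\le d\nu^2/(32C_0^2)$, the point hits $a$ with probability at most $e^{-d/64}$.*

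*Proof.* For $m=0$, use (2). Otherwise $\nu>0$. Let $\Pr_0$ be the joint law of $\mathbf u_a$ and the answers when $F_a$ is replaced by $F_a^0$. Under $\Pr_0$ the point is independent of $\mathbf u_a$, so (2) applies.

By Lemma 3, the two laws differ by a mean shift of norm at most $C_0$ in each answer. Successive conditioning shows that their likelihood ratio $\Lambda$ satisfies $\mathbb E_0\Lambda^2\le e^{mC_0^2/\nu^2}\le e^{d/32}$. By the Cauchy–Schwarz inequality,
$$\Pr[\text{hit}]\le\big(\mathbb E_0\Lambda^2\cdot{\Pr}_0[\text{hit}]\big)^{1/2}\le e^{-d/64}.\qquad∎$$

### B. Proof of Theorem 1

**Scaling.** Put $\theta=8\ell\varepsilon/L$ and $f(\mathbf x)=8\varepsilon\theta F(\mathbf x/\theta)$. Let $T$ be the largest power of two not exceeding $A/(2368\ell)$. By (1), we may assume $T\ge4$ and $H\le d/2$. Lemma 1 shows that $f$ satisfies Assumption 1.

After rescaling, the algorithm queries $\nabla F$ with noise variance $\nu^2=\sigma^2/(64\varepsilon^2d)$ per coordinate. By Lemma 2, it suffices to show that no output hits the last leaf with probability at least $1/2$. Set $m=\lfloor d\nu^2/(32C_0^2)\rfloor$. Then
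$$T-1\ge cA,\qquad m+1\ge cb.\tag{7}$$

**Generations.** By Markov's inequality, the total harvested energy is at most $4N\delta S$ with probability at least $3/4$. Fix such arrivals and fix the seed. The timetable is now deterministic.

Each session contains exactly one slot of the form $rp$, with $1\le r\le K:=\lfloor S/p\rfloor$. Call $r$ its *generation*. Generation $r$ has $G_r\le G$ sessions. Any upload available when a session starts belongs to an earlier generation.

Give the $t$-th query of a member in generation $r$ the *time* $(r-1)B+t$, and write $r(i)=\lceil i/B\rceil$. Every query depends only on answers with smaller times. There are at most $Q:=NS$ queries, and also at most $4wS$. Since $\sum_rG_r\le4gS/p$, concavity gives
$$\sum_{r=1}^K\big(k+\ln(1+G_r)\big)\le\frac Sp\big(k+\ln(1+4g)\big)\le\frac{4\kappa S}{B}.\tag{8}$$

Call a pair of times $j\le i$ *short* if at least one of the following holds:

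- **(a)** At most $m$ queries have times in $[j,i)$.
- **(b)** $r(i)=r(j)$ and $i-j\le m$.
- **(c)** $n(i-j)\le m$ and $\sum_{r(j)<r\le r(i)}\big(k+\ln(1+G_r)\big)\le d/128$.

**Auxiliary runs.** Assign one noise vector to each query position in the timetable. For a leaf $a$ and $1\le j\le S$, let *run $(a,j)$* be the execution that uses $F_a^0$ at times before $j$ and $F_a$ from time $j$ on. All runs use the same noise vectors.

This run involves no key above $a$. By (2), the probability that any of its queries or outputs hits a node above $a$ is at most $6TQe^{-q/8}$.

Next, fix a query position at a time $i$ for which $(j,i)$ is short. We claim that in run $(a,j)$,
$$\Pr[\text{this query hits }a]\le(Q+1)e^{-d/128}.\tag{9}$$
Condition on all other keys and on the noise before time $j$. This leaves $\mathbf u_a$ uniform. It fixes all answers before time $j$, all uploads of generations below $r(j)$, and the parents and tags in generation $r(j)$.

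In case (a), the query is computed from at most $m$ further answers of the whole system. In case (b), it is computed from at most $m$ further answers of its own client. Lemma 4 applies in both cases.

In case (c), we may assume $r(i)>r(j)$, since otherwise (b) holds. The server's choices can now depend on many more than $m$ answers, so we enumerate their possible effects. An *ancestry description* for the query's session specifies:

- its latest ancestor of generation at most $r(j)$, or the initial state if there is none;
- its later ancestors, of which there is at most one per generation;
- the tags of those later ancestors and of the session itself.

The number of descriptions is at most
$$(Q+1)\prod_{r(j)<r\le r(i)}2^k(1+G_r)\le(Q+1)e^{d/128}.$$
For each fixed description, execute its sessions with those parents and tags forced, using their assigned noise vectors. Because clients are stateless, the resulting candidate query is computed from at most $n(i-j)\le m$ answers at times $j$ or later. By Lemma 4, it hits $a$ with probability at most $e^{-d/64}$. The query actually made in run $(a,j)$ equals one of these candidates. A union bound proves (9).

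For an oblivious algorithm there is only one possible description. In that case we drop the second requirement in (c), and (9) still holds.

**A good event.** Put $X=NAb/\delta$. Since $\tau\le\tau_0\le3b/\delta$, the hypothesis on $S$ gives $T,S,Q\le X$ when $c\le1/3$. Also $H\le\log_2X$. A union bound over all runs and query positions bounds the total probability of the hits considered above by
$$TS\big(6TQe^{-q/8}+Q(Q+1)e^{-d/128}\big)\le8X^4e^{-q/128}.$$
By (1), $q=\lfloor d/(2H)\rfloor$ is a sufficiently large multiple of $\ln X$ to make this at most $1/4$. Assume from now on that none of these hits occurs.

**Counting stages.** Return to the true run. Let $i_0=1$. For $t\ge1$, let $i_t$ be the first time at which a query hits a node $\ge2t-1$, with $i_t=\infty$ if there is none.

Suppose $i_t<\infty$, and put $a=2t-1$. By Lemma 3, the true answers are those of $F_a^0$ before time $i_{t-1}$, and those of $F_a$ at times in $[i_{t-1},i_t)$. The true run and run $(a,i_{t-1})$ therefore make the same queries through time $i_t$. On the good event, the node hit at that time must be $a$, and the pair $(i_{t-1},i_t)$ cannot be short.

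Now suppose $i_{T-1}<\infty$. The intervals $[i_{t-1},i_t)$, for $1\le t\le T-1$, are disjoint. The failure of (a), (b) and (c) for each of them gives, respectively,
$$T-1\le\frac{4wS}{m+1},\qquad T-1\le\frac SB+\frac S{m+1},\qquad T-1\le\frac{nS}{m+1}+\frac{512\kappa S}{Bd}.$$
The last inequality uses (8). Together with (7), these imply $S\ge c'A\tau$ for a universal $c'>0$. For oblivious algorithms the final summand is absent, and they imply $S\ge c'A\tau_0$. Choosing $c<c'$ gives a contradiction.

Hence no query hits a node $\ge2T-3$. The true run then agrees entirely with run $(2T-3,1)$, whose outputs do not hit $2T-1$. This conclusion holds with probability at least $1/2$ over the keys, noise, seed and arrivals. Averaging over the keys yields a fixed $f$ for which it holds with probability at least $1/2$. ∎

### C. Proof of Theorem 2

**Charging.** Let $\bar E=\delta S_0\ge32$. By Chebyshev's inequality, a client fails to be charged with probability at most $4/\bar E\le1/4$. The number of such clients has mean at most $N/4$ and variance at most $4N/\bar E$. It exceeds $N/2$ with probability at most
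$$\frac{64}{N\bar E}\le\frac4{pP}\le\frac1{16A},$$
since every plan has $pP\ge I\ge64A$. Smoothness gives $\|\nabla f(\mathbf x_0)\|\le\sqrt{2L\Delta}=\varepsilon\sqrt{2A}$. Charging failure thus contributes less than $\varepsilon/2$ to the expected gradient norm.

If charging succeeds, $nG\le N/2$ ensures that the members in any round are distinct. Each client spends at most $p\lceil2P/N\rceil\le\bar E/2$ units, so the plan is feasible. A plan with $K_0$ rounds finishes within
$$C\Big(BK_0+\frac{BP}{N\delta}+\frac B\delta\Big)\tag{10}$$
slots. It remains to show that each plan has expected gradient norm at most $\varepsilon/2$, and to evaluate (10).

**Plans 1 and 2.** The standard bound [17] for $I$ steps of SGD with batch size $z$ and step size $\alpha\le1/L$ is
$$\frac1I\sum_{t<I}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2\Delta}{\alpha I}+\frac{\alpha L\sigma^2}{z}.$$
Our choices make each term at most $\varepsilon^2/8$, which gives the required accuracy.

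If $b\le B$, use Plan 1. It has $K_0=P\le1+CAb/B$. If $b>B$, Plan 2 has $z\le2b$, so $BK_0\le CA(B+b/n)$ and $BP\le CAb$. In both cases (10) is at most $C(A\tau_0+B/\delta)$. This proves the oblivious claim.

It also proves the general claim when $b\le B$, since then $b/n\le\min\{b,B\}$. The same holds when $g<2$, since then $w\le2n$.

**Plan 3.** Let $b>B$ and $g\ge2$. The maximum of $\Gamma\ge2$ independent standard normal variables has mean at least $c\sqrt{\ln\Gamma}$ and variance at most $1$ [18]. Thus $\mu^2\ge c\kappa$.

Condition on the history through a measurement phase. The $J$ selected Gaussian vectors are independent. Selection affects only their components along $\mathbf e$, so each has mean $\mu\mathbf e$ and total variance at most $d$. The total steering displacement $\mathbf v$ therefore satisfies
$$\mathbb E\mathbf v=\gamma\mathbf e,\qquad\mathbb E\|\mathbf v\|^2\le\gamma^2+\frac{\gamma^2d}{J\mu^2}\le2\gamma^2 .$$
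As in the usual analysis of normalized SGD,
$$\langle\nabla f(\mathbf x),\mathbf e\rangle\le-\|\nabla f(\mathbf x)\|+2\|\hat{\mathbf g}-\nabla f(\mathbf x)\|.$$
The estimate $\hat{\mathbf g}$ averages at least $64b$ answers, so its expected error is at most $\varepsilon/8$. Applying smoothness and summing over the iterations gives
$$\frac1I\sum_{t<I}\mathbb E\|\nabla f(\mathbf x_t)\|\le\frac{\Delta}{\gamma I}+L\gamma+\frac\varepsilon4\le\frac\varepsilon2 .$$
The plan has
$$K_0\le CA\Big(1+\frac b{nGB}+\frac d\kappa\Big),\qquad BP\le CA\Big(b+gB\Big(1+\frac d\kappa\Big)\Big).$$
Since $g\le N\delta$, (10) is at most $CA(B+b/w+Bd/\kappa)+CB/\delta$. The better of Plans 2 and 3 gives the theorem. ∎

### D. Proofs of Corollary 1 and the Remark

For the corollary, $Ab\ge NB$ gives $B/\delta\le Ab/w$, so $S^\star\asymp A\tau$. Here $w=nG$ and $\kappa=\ln(1+G)$, and (1) gives $\kappa\le d$.

If $b\le nB$, then $\tau\asymp\min\{b,B\}$ for both pipeline sizes, and both sides of the claim have order $1$. If $b>nB$, then $B\le\min\{b/n,Bd/\kappa\}$. Hence $\tau\asymp b/n$ for one group, while for $G$ groups
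$$\tau\asymp\frac b{nG}+\min\Big\{\frac bn,\frac{Bd}\kappa\Big\}.$$
Dividing proves the corollary.

For the remark, $N/5\le nG\le2N/5$. Thus $w\asymp N\delta$ and $b/n\asymp bG/N$. Since $b\ge NB$, both $\min\{b,B\}$ and $B/\delta$ are at most $b/(N\delta)$. Substituting into $\tau$ and $\tau_0$ gives the two formulas. ∎
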